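# Spurious Instability of Kernel Koopman–Zubov Approximation at a Stable Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent method of Tang estimates a domain of attraction by summing the powers of a Zubov–Koopman matrix, learned with a linear–Sobolev kernel. The true operator is stable once the cost is large enough. We show that no cost condition gives the same guarantee for the learned matrix. Consider a smooth system on a compact convex invariant set. Let $\Lambda$ be the Jacobian of the sampled flow at the stable equilibrium, and let $\nu>1$ be the non-integer smoothness of a Matérn or Wendland kernel. If $\|\Lambda\|>1$, then for any smooth cost and any regularization, every sample can be enlarged by exact data so that the learned spectral radius exceeds $\frac25\|\Lambda\|^{\nu+1}$. For Matérn kernels, large costs and fine samples, this is sharp up to a factor independent of $\nu$. If moreover $\nu$ is large and the regularization decays fast enough, the lower bound holds for independent uniform samples with a probability that stays bounded away from zero as the sample grows. Conversely, if $\|\Lambda\|<1$, then sufficiently smooth Matérn kernels and large costs give stability on all fine samples. A change of units can thus decide the stability of the method.

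## 1 Introduction

A Zubov function encodes the domain of attraction (DOA) of an equilibrium as the set on which it is positive. Meng, Zhou and Liu [1] proposed to compute it by learning a cost-weighted Koopman operator and iterating the result. Tang [2] pointed out that this requires control of the spectrum, and proved that the true operator $Z$ is exponentially stable on functions that vanish linearly at the origin, provided that the cost is large. In [2], $Z$ is learned on a reproducing kernel Hilbert space (RKHS) $\mathcal H$, which gives a matrix $\mathsf A$, and the Zubov function is estimated by a Neumann series in $\mathsf A$.

The guarantee in [2, Theorem 4.7] depends on $b=\|Z\|_{\mathcal H\to\mathcal H}$. If $b<1$, the whole series can be summed. Otherwise, it is stopped after logarithmically many terms, with a loss in the rate. The experiments, however, sum the whole series whenever the spectral radius $r(\mathsf A)$ is below $1$. Since $r(\mathsf A)\le b$ looks like a crude estimate, one may hope that *a large cost and a fine sample always give $r(\mathsf A)<1$*. This paper shows that they do not, and identifies the quantity that does control $r(\mathsf A)$.

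The closest results concern the same kernel, which is due to Tang and Ye [3]. Their Lyapunov function estimate [4, Theorem 2] takes stability of the learned operator as a hypothesis. Tang [5] bounds the essential spectral radius of the *true* Koopman operator on this space, and rules out spurious eigenvalues outside a disk for a different, Markov-smoothed estimator. Error bounds for kernel extended dynamic mode decomposition (EDMD) in terms of the fill distance [6] control one step, and do not locate the spectrum.

Spurious eigenvalues themselves are well known. They occur in kernel EDMD, where residuals can detect them [7], in radial basis function discretizations of transport [8], and in Ulam-type approximations, where Blank and Keller [9] traced them to localization. Fitted value iteration can diverge for a related reason [10]. To our knowledge, these works neither determine the size of the spurious eigenvalues at a stable equilibrium nor show that they survive unlimited random sampling.

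**Technical contributions.** Let $\Lambda$ be the Jacobian of the sampled flow at the origin, and $\nu$ the smoothness of the kernel. Under Assumptions 2.1 and 2.2, we prove the following.

(i) If $\|\Lambda\|>1$, then any sample can be enlarged so that $r(\mathsf A)>\frac25\|\Lambda\|^{\nu+1}$, whatever the smooth cost and the regularization (Theorem 3.4). The construction uses sites on two lines that cross near the equilibrium.

(ii) For Matérn kernels, large costs and fine samples, the lower bound is sharp up to a factor independent of $\nu$. If instead $\|\Lambda\|<1$ and $\nu$ is large, the untruncated estimator converges without loss of rate (Theorem 3.5).

(iii) For sufficiently smooth Matérn kernels, large costs and regularization $o(n^{-(2\nu+2)/d})$, the lower bound holds on $n$ independent uniform points with probability bounded away from zero (Theorem 4.4). For analytic systems and almost every cost weight, an unstable matrix almost surely makes the estimates diverge (Proposition 4.5).

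**Organization and notation.** Section 2 recalls the estimator. Sections 3 and 4 treat arbitrary and random samples, respectively. Section 5 evaluates the bounds on two systems from [2], and Section 6 concludes. The proofs are collected in the Appendix.

For matrices, $\|\cdot\|$ is the Euclidean operator norm. The open ball of radius $r$ about $0$ is $\mathbb B_r$. We write $\|F\|_t=\|(1-\Delta)^{t/2}F\|_{L^2}$ on $H^t=H^t(\mathbb R^d)$, also for vector- and tensor-valued $F$. Spaces are complexified, and the Fourier transform is unitary. Constants $C$ may change from line to line.

## 2 Preliminaries

Consider $\dot x=f(x)$, with flow $S^t$ and a fixed sampling interval $\Delta t>0$.

**Assumption 2.1** (System). The set $\mathbb X\subset\mathbb R^d$, $d\ge2$, is compact, convex and forward invariant, and contains $0$ in its interior. The field $f$ is $C^\infty$ near $\mathbb X$, $f(0)=0$, and $J=\mathrm Df(0)$ is Hurwitz.

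We extend $f$ smoothly to $\mathbb R^d$ with compact support, and put $S=S^{\Delta t}$ and $\Lambda=\mathrm e^{J\Delta t}$. Thus $r(\Lambda)<1$, while $\|\Lambda\|$ can be arbitrarily large.

**Assumption 2.2** (Kernel). The number $\nu>1$ is not an integer, $k=\lfloor\nu\rfloor$, and $s=\nu+d/2$. The radial function $\rho$ is either the Matérn function of order $\nu$, or the Wendland function $\rho_{d,k}$ with $\nu=k+1/2$.

In both cases [11], $\hat\rho(\xi)\asymp(1+|\xi|^2)^{-s}$, and
$$\rho(r)=p(r^2)+c\,r^{2\nu}+o(r^{2\nu})\quad(r\to0),\tag{1}$$
where $c\ne0$ and $p$ is a polynomial of degree at most $k$. Bandwidth and amplitude can be absorbed by scalar rescalings that leave $\Lambda$ unchanged. We normalize the Matérn function so that convolution with it is $L^{-1}$, where $L=(1-\Delta)^s$.

### 2.1 The Kernel Zubov–Koopman Estimator

Unless stated otherwise, the cost is $\omega(x)=\alpha|x|^2$. Put
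$$w(x)=\exp\Big(-\int_0^{\Delta t}\omega(S^tx)\,\mathrm dt\Big),\qquad \eta=1-w,\qquad Zg=w\cdot(g\circ S).$$
The Zubov function is $\zeta=\exp(-\int_0^\infty\omega\circ S^t\,\mathrm dt)$. Let $C_{\rm sect}$ be the space of continuous $g$ on $\mathbb X$ with $|g|_{\rm sect}=\sup_{x\ne0}|g(x)|/|x|<\infty$. Let $\mathcal H$ be the RKHS on $\mathbb X$ of $\mathring\kappa(x,x')=(x^\top x')\rho(|x-x'|)$.

**Lemma 2.3** (Stability of the true operator [2, Section 3]). *The space $\mathcal H$ embeds continuously in $C_{\rm sect}$ and contains $\eta$, and $Z$ is bounded on $\mathcal H$. For all sufficiently large $\alpha$, the spectral radius of $Z$ on $C_{\rm sect}$ is less than $1$, and $\zeta=1-(I-Z)^{-1}\eta$.*

Given a sample $x_1,\dots,x_n\in\mathbb X$ and $\lambda>0$, let $T$ be the kernel ridge regression operator. The estimate of [2] is
$$\hat\zeta_{\bar k}=1-T\eta-\sum_{j=1}^{\bar k-1}(TZ)^j\eta .$$
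The operator $TZ$ has the same nonzero spectrum as
$$\mathsf A=(\mathsf K+\lambda\mathsf I)^{-1}\mathsf W\mathsf K_y,$$
where $\mathsf K=[\mathring\kappa(x_i,x_j)]$, $\mathsf K_y=[\mathring\kappa(Sx_i,x_j)]$ and $\mathsf W=\operatorname{diag}(w(x_i))$. As in [2], $\mathsf h$ denotes the fill distance and $\varepsilon_n=\|I-T\|_{\mathcal H\to C_{\rm sect}}$.

### 2.2 Canonical Features as Vector Measures

We identify $\mathring\kappa(x,\cdot)$ with the vector measure $m_x=x\,\delta_x$, under the inner product
$$\langle m,m'\rangle=\iint\rho(|x-x'|)\,\mathrm dm(x)\cdot\mathrm d\bar m'(x').$$
Its norm $\|m\|$ is equivalent to $\|m\|_{-s}$, and equal to it in the Matérn case. Thus $\mathcal H$ becomes the closed span $\mathcal M\subset H^{-s}$ of $\{m_x:x\in\mathbb X\}$.

Write $S(x)=\Sigma(x)x$ with $\Sigma(x)=\int_0^1\mathrm DS(tx)\,\mathrm dt$, and let $S_*$ denote push-forward. Then $Z^*$ and $T$ become
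$$Ym=S_*(w\Sigma m),\qquad T=\mathcal C(\mathcal C+\lambda)^{-1},\qquad \mathcal C=\sum_i\langle\cdot,m_{x_i}\rangle m_{x_i}.$$
This defines $T$ on all of $H^{-s}$. The operator $B=TY$ on $\mathcal M$ satisfies $r(B)=r(\mathsf A)$ and $\|B\|\le b$. Since $\lambda^2t/(t+\lambda)^2\le\lambda$ for $t\ge0$, we have the mutually adjoint bounds
$$\sum_i|\langle(I-T)m,m_{x_i}\rangle|^2\le\lambda\|m\|^2,\qquad\Big\|(I-T)\sum_ic_im_{x_i}\Big\|\le\sqrt\lambda\,|c|.\tag{2}$$

## 3 Spectral Radius of the Learned Operator on Arbitrary Samples

### 3.1 Sample Patterns near the Equilibrium

Call a finitely supported vector measure *balanced* if it annihilates all vector polynomials of degree at most $k$. On balanced measures concentrated near $0$, the operator $Y$ is approximately
$$Y_0m=\Lambda\,\Lambda_*m .$$
The cost has disappeared, because $w(0)=1$. The limiting norm is $\|m\|_\circ=\||\xi|^{-s}\hat m\|_{L^2}$. By a change of variables, the norm of $Y_0$ with respect to it is at most
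$$b_0=\frac{\|\Lambda\|^{s+1}}{\sqrt{\det\Lambda}}=c_\Lambda\|\Lambda\|^{\nu+1},\qquad c_\Lambda=\Big(\frac{\|\Lambda\|^d}{\det\Lambda}\Big)^{1/2}.$$

**Definition 3.1** (Pattern radius). For finite $U\subset\mathbb R^d\setminus\{0\}$, let $\mathcal V_U$ be the space of balanced combinations of $\{m_y:y\in U\}$. Let $Y_U$ be the $\circ$-orthogonal compression of $Y_0$ to $\mathcal V_U$. The pattern radius is $\mathfrak a=\sup_Ur(Y_U)$.

Clearly $\mathfrak a\le b_0$. The next result is the main construction. It turns a singular value of $\Lambda$ into an eigenvalue.

**Proposition 3.2** (Two-line patterns). *If $\|\Lambda\|>1$, then*
$$(\sqrt2-1)\|\Lambda\|^{\nu+1}\le\mathfrak a\le c_\Lambda\|\Lambda\|^{\nu+1}.$$
*Patterns of $2k+4$ points suffice for the lower bound. If $\nu=3/2$, then for every unit vector $e$ and $v=\Lambda e$, also*
$$\mathfrak a\ge\tfrac14\,(e^\top v)\big(|v+e|^3+|v-e|^3-2|v|^3-2\big).\tag{3}$$

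### 3.2 The Lower Bound

A shrunken pattern gives only an approximate eigenvector of $B$. As $B$ is not normal, a further argument is needed to obtain an eigenvalue.

**Lemma 3.3** (Uniform power bound). *Let $0<\beta<\beta'$. Suppose that a Hilbert space operator $B$ has norm at most $M$, that its restriction to a closed subspace of codimension at most $N$ has norm at most $\beta$, and that $r(B)\le\beta$. Then $\|B^j\|\le C\beta'^j$ for all $j$, where $C$ depends only on $M,N,\beta,\beta'$.*

**Theorem 3.4** (Destabilization by exact data). *Suppose that Assumptions 2.1 and 2.2 hold. Let $\omega$ be any smooth cost with $\omega(0)=0$, and let $\lambda>0$ and $0<\beta<\mathfrak a$. Every finite sample can be enlarged, by finitely many distinct points in any prescribed neighborhood of $0$, so that $r(\mathsf A)>\beta$. If $\|\Lambda\|>1$, one can take $\beta=\frac25\|\Lambda\|^{\nu+1}$.*

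Adding points cannot increase the fill distance. Hence, when $\mathfrak a>1$, no choice of $\omega$ and $\lambda$ and no upper bound on $\mathsf h$ implies stability. The case $\omega=0$ is regularized kernel EDMD with the kernel of [3].

### 3.3 The Upper Bound

**Theorem 3.5** (Stability on all fine samples). *Suppose that Assumptions 2.1 and 2.2 hold with a Matérn kernel. Let $\beta>b_0$ and $\beta\ge1$. For every sufficiently large $\alpha$ there is $\mathsf h_0>0$ such that $r(\mathsf A)<\beta$ whenever $\mathsf h\le\mathsf h_0$ and $0<\lambda\le1$. If $b_0<1$, then taking $\beta=1$ also gives*
$$|\hat\zeta_\infty(x)-\zeta(x)|\le C\varepsilon_n|x|,\qquad x\in\mathbb X,$$
*with $C$ independent of the sample and of $\lambda$.*

For large costs, the hypothesis $b<1$ of [2] can therefore be replaced by the explicit matrix condition $b_0<1$.

## 4 Persistence under Random Sampling

The points in Theorem 3.4 are chosen after the rest of the sample. To treat random samples, we show that a single pattern, at the typical spacing $h=n^{-1/d}$, works for all large $n$. Throughout this section, Assumptions 2.1 and 2.2 hold with a Matérn kernel, and $\tau=k+1$.

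### 4.1 Estimates Uniform in the Sample Size

For an invertible real matrix $Q$, define
$$\|m\|_Q=\|(Qx)^{\otimes\tau}\otimes m\|_{-s}.$$
The weight rewards motion toward the origin. A random sample has holes that are much larger than $h$, but they are unlikely to lie near the origin. We therefore consider samples for which, with a fixed $K$,
$$\min_i|x-x_i|\le K\sqrt{h(h+|x|)}\quad(x\in\mathbb X),\qquad\lambda\le h^{2\nu+2}.\tag{4}$$

**Lemma 4.1** (Weighted bound for the regression). *For every $\epsilon>0$ there are $C_\epsilon,h_\epsilon>0$ such that, under (4) with $h\le h_\epsilon$,*
$$\|Tm\|_Q\le(1+\epsilon)\|m\|_Q+C_\epsilon h^\tau\|m\|,\qquad m\in\mathcal M.$$

This is a kernel analogue of the superapproximation property of finite elements [12]. It leads to a uniform estimate in the spirit of the Lasota–Yorke inequalities of [13, 5]. Put
$$\beta_Q=\max_{\mathbb X}\;w\,\|Q\Sigma Q^{-1}\|^\tau\,\|\Sigma\|\,\|\mathrm DS\|^s(\det\mathrm DS)^{-1/2}.$$

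**Proposition 4.2** (Uniform quasi-compactness). *Given $K$ and $\beta>\beta_Q$, there are $R_1,R,M,N_0$ with the following property. Equip $\mathcal M$ with the equivalent Hilbert norm*
$$\|m\|_*^2=\|m\|_Q^2+(R_1h)^{2\tau}\|m\|^2 .$$
*If (4) holds and $h$ is small enough, then $B$ has norm at most $M$. It has norm at most $\beta$ on a closed subspace of codimension at most $N_0+\#\{i:|x_i|<Rh\}$.*

**Lemma 4.3** (Robust approximate eigenvectors). *Let $a$ be an eigenvalue of some $Y_U$. There are $n_0$ and $C$ such that, for every $\epsilon>0$, one can find $\delta>0$ and a set $\mathbb U_\epsilon\subset(\mathbb B_1)^{n_0}$ of positive measure with the following property. Suppose that $h\le\delta$, $\lambda\le\delta h^{2\nu+2}$, and the sample points in $\mathbb B_h$ are exactly $hy_1,\dots,hy_{n_0}$ with $(y_i)\in\mathbb U_\epsilon$. Then some $m\in\mathcal M$ satisfies*
$$\|m\|=1,\qquad\|m\|_Q\le Ch^\tau,\qquad\|Bm-am\|\le\epsilon .$$

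It is essential that $n_0$ and $C$ do not depend on $\epsilon$.

### 4.2 Instability with Non-Vanishing Probability

**Theorem 4.4** (Random samples). *Suppose that $\mathfrak a>b_0\,r(\Lambda)^\tau$. Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb X$, and let $0<\lambda_n=o(n^{-(2\nu+2)/d})$. There is $\alpha_0$ such that, for every $\alpha\ge\alpha_0$ and $\beta<\mathfrak a$,*
$$\liminf_{n\to\infty}\mathbb P\big(r(\mathsf A)>\beta\big)>0 .$$
*If $f$ is linear on $\mathbb X$, one can take $\alpha_0=0$. The hypothesis on $\mathfrak a$ holds, and $\beta=\frac25\|\Lambda\|^{\nu+1}$ is allowed, whenever*
$$\|\Lambda\|>1\quad\text{and}\quad c_\Lambda\,r(\Lambda)^\tau\le\tfrac25.\tag{5}$$

An unstable eigenvalue would be harmless if the data did not excite it. The next result excludes this for analytic systems.

**Proposition 4.5** (Divergence of the estimate). *Suppose that $f$ is real analytic near $\mathbb X$ and $\|\Lambda\|>1$. Fix $n$ and $\lambda>0$, and draw the sample independently and uniformly. For almost every $\alpha>0$, almost surely,*
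$$\limsup_{j\to\infty}|\hat\zeta_{j+1}-\hat\zeta_j|_{\rm sect}^{1/j}=r(\mathsf A).$$
*In particular, the estimates are almost surely unbounded on the event $r(\mathsf A)>1$.*

As $\nu\to\infty$, we have $b_0\to0$ if $\|\Lambda\|<1$. If $\|\Lambda\|>1$, then (5) eventually holds and $\frac25\|\Lambda\|^{\nu+1}\to\infty$. Theorems 3.5 and 4.4 thus give a dichotomy.

**Corollary 4.6** (Contraction criterion). *Suppose that $\|\Lambda\|\ne1$. For every sufficiently large non-integer $\nu$, and then every sufficiently large $\alpha$, the following holds.*

*(i) If $\|\Lambda\|<1$, then $r(\mathsf A)<1$ for all sufficiently fine samples and all $\lambda\in(0,1]$.*

*(ii) If $\|\Lambda\|>1$, then $\liminf_n\mathbb P(r(\mathsf A)>1)>0$ for independent uniform samples with $\lambda_n=o(n^{-(2\nu+2)/d})$.*

**Remark 4.7** (Choice of coordinates). If $P\succ0$ and $J^\top P+PJ\prec0$, then $\|\Lambda\|<1$ in the coordinates $P^{1/2}x$. Case (i) can thus always be reached by evaluating the kernel in a Lyapunov metric. Since the inequality is strict, a sufficiently accurate estimate of $J$ is enough to find $P$.

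**Remark 4.8** (Scope). The probability in Theorem 4.4 is not made explicit and may be very small. The regularization there lies within the range $\lambda\lesssim\mathsf h^{2\nu}$ of [2], but does not reach the suggested endpoint $\lambda\asymp\mathsf h^{2\nu}$. For Wendland kernels, only the deterministic lower bound is proved. None of this contradicts [2, Theorem 4.7]. It shows that the truncation in that theorem cannot be removed in general.

## 5 Examples

We use two systems from [2], with its smooth cutoff and with $\mathbb X$ the resulting invariant disk or its linear image. The numbers below are evaluations of the closed-form bounds, and no simulation is involved.

### 5.1 Reversed van der Pol Oscillator in Two Systems of Units

For $\dot x_1=x_2$, $\dot x_2=-x_1-(1-x_1^2)x_2$, with the interval $\Delta t=2$ selected in [2],
$$\Lambda\approx\begin{pmatrix}0.1506&0.4193\\-0.4193&-0.2687\end{pmatrix},\qquad r(\Lambda)=\sqrt{\det\Lambda}=\mathrm e^{-1}.$$
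Take the Matérn kernel with $\nu=5/2$ and a large cost weight.

In the original units, $\|\Lambda\|\approx0.633$ and $b_0\approx0.35$. By Theorem 3.5, $r(\mathsf A)<1$ on every fine sample.

In the coordinates $(5x_1,x_2)$, we have $\|\Lambda\|\approx2.12$ and $c_\Lambda r(\Lambda)^3\approx0.29$, so (5) holds. With $\lambda_n=o(n^{-7/2})$, the probability that $r(\mathsf A)>5.5$ stays bounded away from zero. For the Wendland function $\rho_{2,1}$ used in [2], Theorem 3.4 gives arbitrarily fine samples with $r(\mathsf A)>2.6$, for every smooth cost and every $\lambda$.

In particular, Theorem 3.4 applies to the original cost written in the new coordinates. For that cost and $\nu=5/2$, the spectral radius of $Z$ on $\mathcal H$ is less than $1$. Indeed, this holds in the original units by the proof of Theorem 3.5, and a linear change of coordinates only replaces the norm of $\mathcal H$ by an equivalent one. Hence the hypothesis $b<1$ cannot be weakened to stability of $Z$ on $\mathcal H$ either.

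### 5.2 Single-Machine–Infinite-Bus Power System

Here $J=\begin{pmatrix}0&1\\-1/2&-1/2\end{pmatrix}$, and no rescaling is needed. Let $\nu=3/2$ and $\Delta t=0.2$, which is one of the candidate intervals in [2]. With $e=(\cos\frac\pi8,\sin\frac\pi8)$ we get $e^\top v\approx1.00999$ and $|v|^2\approx1.04031$. Then (3) gives $\mathfrak a>1.025$, whereas $b_0r(\Lambda)^2<1.023$.

Thus Theorem 3.4 gives instability for both kernels, and Theorem 4.4 applies to the Matérn kernel. At the interval $\Delta t=0.5$ finally selected in [2], $\|\Lambda\|\approx1.049$, and (5) yields instability for $\nu\ge18.5$.

## 6 Conclusions

A large cost stabilizes the Zubov–Koopman operator, but it vanishes at the equilibrium, where a few sample points can destabilize the learned matrix. When $\|\Lambda\|>1$, the worst spectral radius on fine samples has order $\|\Lambda\|^{\nu+1}$ for Matérn kernels and large costs. Smoother kernels therefore improve the one-step error bound while making the worst instability exponentially larger. With small regularization and a smooth enough Matérn kernel, random sampling does not remove the effect, whereas a Lyapunov metric in the kernel does.

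Three questions remain open: the exact value of $\mathfrak a$, the borderline case $\|\Lambda\|=1$, and the behavior of random samples under stronger regularization.

## Appendix: Proofs

### A.1 Scaling Estimates

Fix a smooth $\chi$ that equals $1$ on $\mathbb B_1$ and vanishes outside $\mathbb B_2$, and put $\psi(y)=\chi(y)-\chi(2y)$. For $F\in H^s$, let $\tilde F$ be $F$ minus its Taylor polynomial of degree $k$ at $0$. For every fixed ball $\mathbb B$ and every $t\ge0$,
$$\|r^{-\nu}\tilde F(r\,\cdot)\|_{H^s(\mathbb B)}\le C\|F\|_s,\qquad\|F(\cdot/r)\|_t\le Cr^{d/2-t}\|F\|_t,\tag{6}$$
uniformly for bounded $r>0$.

The second bound is a change of variables. For the first, note that $G=r^{-\nu}F(r\,\cdot)$ has $\||\xi|^s\hat G\|_{L^2}\le\|F\|_s$. The part of $G$ with $|\xi|\ge1$ is bounded in $H^s\subset C^k$. The part with $|\xi|<1$ has bounded derivatives of each order at least $k+1>\nu$, by the Cauchy–Schwarz inequality. Taylor's theorem gives the claim.

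For a balanced $m$, let $m^h$ be $h^{-\nu}$ times its push-forward under $y\mapsto hy$. The polynomial in (1) does not contribute to the inner product of two balanced measures, so
$$\langle m^h,m'^h\rangle\to c\iint|y-y'|^{2\nu}\,\mathrm dm(y)\cdot\mathrm d\bar m'(y')\quad(h\to0).\tag{7}$$
For the Matérn kernel, the left side equals $\int(h^2+|\xi|^2)^{-s}\hat m\cdot\overline{\hat m'}$, which tends to $\langle m,m'\rangle_\circ$. Hence, for both kernels, the limit in (7) is a positive multiple of $\langle m,m'\rangle_\circ$. In particular, the $\circ$-inner product of balanced measures is continuous in their sites and coefficients.

Next,
$$\|Ym^h-(Y_0m)^h\|\to0,\tag{8}$$
uniformly over balanced $m$ with bounded support and bounded total variation. To see this, test against $F$ with $\|F\|_s\le1$. The Taylor polynomial of $F$ contributes $O(h^{k+1-\nu})$, because $m$ is balanced. With $F_h=h^{-\nu}\tilde F(h\,\cdot)$, the remainder contributes
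$$\int\Big[w(hy)\Sigma(hy)^\top F_h\big(S(hy)/h\big)-\Lambda^\top F_h(\Lambda y)\Big]\cdot\mathrm dm(y).$$
This is $O(h)$, since $F_h$ is locally bounded in $C^1$ by (6) and $\nu>1$.

### A.2 Proof of Proposition 3.2

Fix distinct nonzero reals $t_1,\dots,t_{k+1}$, and let $t_0=\epsilon$ be small. Define the divided difference
$$m_\epsilon(v)=\sum_{i=0}^{k+1}c_i\,v\,\delta_{t_iv},\qquad c_i=\prod_{j\ne i}(t_i-t_j)^{-1}.$$
It is balanced, and $Y_0m_\epsilon(v)=m_\epsilon(\Lambda v)$. By (7), it is continuous at $\epsilon=0$, and its norm is proportional to $|v|^{\nu+1}$. For $\epsilon\ne0$, it spans $\mathcal V_U$ with $U=\{t_iv\}$. Letting $\epsilon\to0$ gives
$$\mathfrak a\ge|\langle m_0(\Lambda e),m_0(e)\rangle_\circ|\,/\,\|m_0(e)\|_\circ^2.$$
For $\nu=3/2$ and $(t_1,t_2)=(-1,1)$, evaluating this by (7) proves (3).

Now choose a unit vector $e$ with $|\Lambda e|=\|\Lambda\|$. As $r(\Lambda)<1$, the vectors $e$ and $\Lambda e$ are independent. Let $M$ be the real $2\times2$ matrix, in an orthonormal basis, of the compression of $Y_0$ to the span of $m_0(e)$ and $m_0(\Lambda e)$. This span contains $Y_0m_0(e)$, so $\|M\|\ge\|\Lambda\|^{\nu+1}$. Write $M=M_s+M_a$ for the symmetric and antisymmetric parts.

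*Step 1: $\mathfrak a\ge r(M)$.* Take $U=\{t_ie\}\cup\{t_i\Lambda e\}$. The parts of a balanced measure on the two lines point in independent directions, so each part is balanced. Hence $\mathcal V_U$ is spanned by $m_\epsilon(e)$ and $m_\epsilon(\Lambda e)$. Let $\epsilon\to0$.

*Step 2: $\mathfrak a\ge\|M_s\|$.* For real $\theta\ne0$, write
$$m_\epsilon(e)+\theta\,m_{-\theta\epsilon}(\Lambda e)=x\,\mu,$$
where $\mu$ is a scalar measure on $2k+4$ points. The divided difference of $1/t$ is
$$\sum_i\frac{c_i}{t_i}=\frac{(-1)^{k+1}}{t_0t_1\cdots t_{k+1}}.$$
So the masses on the two lines cancel. Since $x\mu$ is balanced, $\mu$ annihilates all polynomials of degree at most $k+1$.

Translate $\mu$ by a small vector $z$ lying on neither line. Call the result $\mu_z$, and its support $U_z$. Then $x\mu_z\in\mathcal V_{U_z}$. We claim that this space is one-dimensional.

Let $x\mu'\in\mathcal V_{U_z}$, with $\mu'$ supported on $U_z$. Then $\mu'$ annihilates the polynomials of degree at most $k+1$ that vanish at $0$. Some product of two affine functions vanishes on both translated lines but not at $0$, and $\mu'$ annihilates it too. Since $k+1\ge2$, the measure $\mu'$ annihilates all polynomials of degree at most $k+1$.

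Let $\ell$ be an affine function that vanishes on the second line but not identically on the first. It is nonzero at the sites on the first line, since none of them is the crossing point. The measure $\ell\mu'$ lives on $k+2$ collinear points and annihilates degree $k$, so it is determined up to a scalar. If $\ell\mu'=0$, then $\mu'$ lives on $k+2$ collinear points and annihilates degree $k+1$, so $\mu'=0$. This proves the claim.

Consequently, the Rayleigh quotient of $Y_0$ at $x\mu_z$ is an eigenvalue of $Y_{U_z}$. Let $z\to0$ and then $\epsilon\to0$. It follows that $\mathfrak a$ bounds the absolute Rayleigh quotient at $m_0(e)+\theta m_0(\Lambda e)$. These directions are dense in the real plane, so $\mathfrak a\ge\|M_s\|$.

*Step 3.* For real $2\times2$ matrices, $\det M=\det M_s+\|M_a\|^2$. Hence $\|M_a\|^2\le r(M)^2+\|M_s\|^2\le2\mathfrak a^2$, and $\|M\|\le(1+\sqrt2)\mathfrak a$. ∎

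### A.3 Proof of Lemma 3.3

Write $B=B_0+F_1F_2$, where $\|B_0\|\le\beta$, $\|F_1\|\le M$, and $F_2$ is a contraction into $\mathbb C^N$. For $|z|>\beta$, the matrix
$$\Phi(z)=I-F_2(z-B_0)^{-1}F_1$$
is invertible, because $z-B$ is. Its determinant is holomorphic and equals $1$ at infinity. On $|z|\ge(\beta+\beta')/2$, it is bounded by some $C_1=C_1(M,N,\beta,\beta')$.

The function $\log(C_1/|\det\Phi|)$ is nonnegative and harmonic on this region, including infinity. Harnack's inequality bounds it on $|z|=\beta'$. By Cramer's rule, $\Phi^{-1}$ is bounded there, and so is
$$(z-B)^{-1}=(z-B_0)^{-1}+(z-B_0)^{-1}F_1\Phi(z)^{-1}F_2(z-B_0)^{-1}.$$
Cauchy's formula for $B^j$ finishes the proof. ∎

### A.4 Proof of Theorem 3.4

Choose $U$ and an eigenpair $Y_Um=am$ with $|a|>\beta$. Then $q=Y_0m-am$ is balanced and $\circ$-orthogonal to $\mathcal V_U$. Add the sites $hU$ to the given sample $X$, each repeated $N_h$ times, where $N_hh^{2\nu+2}\to\infty$ as $h\to0$. Spreading the coefficients of $m^h$ evenly over the repetitions, we get $(I-T)m^h\to0$ from (2).

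We claim that $Tq^h\to0$. Filter $\operatorname{span}\{m_y:y\in U\}$ by the order of the first nonzero moment, and choose an adapted basis of a complement of $\mathcal V_U$. Dilate a basis element of order $j\le k$ by $h$ and divide it by $h^j$. By Taylor's theorem and (6), the resulting measures converge in $H^{-s}$ to independent combinations of derivatives of $\delta_0$. These limits are also independent of the features of the nonzero points of $X$.

The span of all sample features is therefore $(\mathcal V_U)^h\oplus\mathcal W_h$, where $\mathcal W_h$ has a basis converging in norm to an independent family. For balanced $m'$, the measures $m'^h$ are bounded by (7) and tend to zero against smooth functions, so they tend to zero weakly. Hence the two summands are asymptotically orthogonal, and $q^h$ is asymptotically orthogonal to $\mathcal W_h$. By (7), it is also asymptotically orthogonal to $(\mathcal V_U)^h$. This proves the claim.

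Together with (8), we obtain $\|Bm^h-am^h\|\to0$, while $\|m^h\|$ has a positive limit. As $\|B\|\le b$, it follows that $\liminf_{h\to0}\|B^j\|\ge|a|^j$ for each $j$.

The rank of $B$ is at most $|X|+|U|$. If $r(B)\le\beta$ along a sequence $h\to0$, then Lemma 3.3, applied with the kernel of $B$ and $\beta<\beta'<|a|$, gives $|a|^j\le C\beta'^j$ for all $j$. This is false, so $r(\mathsf A)>\beta$ for small $h$. Finally, $\mathsf A$ is continuous in the sample because $\lambda>0$. The repeated points can therefore be moved slightly apart. ∎

### A.5 Proof of Theorem 3.5

We first record a bound for push-forwards. Let $\Gamma$ be a smooth matrix function, and let $\beta_1>\max_{\mathbb X}\|\Gamma\|\|\mathrm DS\|^s(\det\mathrm DS)^{-1/2}$. For $m\in H^{-s}$ supported in $\mathbb X$,
$$\|S_*(\Gamma m)\|_{-s}\le\beta_1\|m\|_{-s}\quad\text{on a closed subspace of finite codimension.}\tag{9}$$
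Indeed, the square of the left side is the quadratic form of a pseudodifferential operator with principal symbol $\Gamma^*\Gamma\,(\det\mathrm DS)^{-1}|\mathrm DS^{-\top}\xi|^{-2s}$. By Gårding's inequality [14, Chapter II], it is at most $\beta_2^2\|m\|_{-s}^2+C\|m\|_{-s-1}^2$ for some $\beta_2<\beta_1$. By Rellich's theorem, the last term is arbitrarily small relative to the first on a subspace of finite codimension.

Take $\Gamma=w\Sigma$. As $\alpha\to\infty$, the weight $w\le1$ tends to zero uniformly outside each neighborhood of $0$. So the maximum above tends to $b_0$. For large $\alpha$, we therefore have $Y=Y_1+F$, with $\|Y_1\|<\beta$ and $F$ of finite rank.

For $|z|\ge\beta$, the operator $z-Z$ on $\mathcal H$ is then Fredholm of index zero. It is injective by Lemma 2.3, since $|z|\ge1$. Thus $z-Z$ and $z-Y$ are invertible for all $|z|\ge\beta$.

Consider any sequence of samples with $\mathsf h\to0$ and $\lambda\le1$. Each $m_x$ is a limit of averages of more and more nearby sample features, so $T\to I$ strongly on $\mathcal M$ by (2). Factor
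$$z-B=(z-TY_1)\big(I-(z-TY_1)^{-1}TF\big).$$
The first factor has a uniformly bounded inverse, which converges strongly to $(z-Y_1)^{-1}$. As $F$ has finite rank, the second factor converges in norm to $(z-Y_1)^{-1}(z-Y)$, uniformly in $|z|\ge\beta$. Hence $(z-B)^{-1}$ is uniformly bounded on $|z|\ge\beta$ for all sufficiently fine samples.

If $\beta=1$, then $(I-TZ)^{-1}$ is uniformly bounded, since its adjoint is $I+Y(I-B)^{-1}T$. The resolvent identity gives
$$\hat\zeta_\infty-\zeta=(I-T)\eta+(I-Z)^{-1}(I-T)Z(I-TZ)^{-1}\eta .$$
Bounding $(I-Z)^{-1}$ on $C_{\rm sect}$ by Lemma 2.3 proves the error estimate. ∎

### A.6 Proof of Lemma 4.1

*Step 1: minimal representations.* Let $\Pi$ be the orthogonal projection of $H^s(\mathbb R^d;\mathbb C^d)$ whose kernel is $\{G:x\cdot G\equiv0\}$. Its range is the closed span of $\{L^{-1}m_x:x\in\mathbb R^d\}$. We claim that
$$\|\Pi G\|_{s-\tau}\le C\|G\|_{s-\tau}.\tag{10}$$
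By duality in the $H^s$ pairing, it suffices to prove that $\Pi$ is bounded on $H^{s+\tau}$. We use a weighted energy estimate of Agmon's type [15].

Put $\varpi=(1+|\xi|^2)^{-s}$. Each $\hat m_x$ is a gradient. So $\widehat{\Pi G}=\varpi\nabla u$ for some $u\in H^1_{\rm loc}$, and
$$\operatorname{div}(\varpi\nabla u)=\operatorname{div}\hat G,\qquad\int\varpi|\nabla u|^2\le\|G\|_s^2 .$$
For $v$ vanishing near $0$, Hardy's inequality along rays reads
$$(\nu+1)^2\int|\xi|^{-2s-2}|v|^2\le\int|\xi|^{-2s}|\nabla v|^2.$$
Since $\tau<\nu+1$, we can fix $\gamma>\tau$ and a large $R_0$ such that
$$\gamma^2\int\varpi|\xi|^{-2}|v|^2\le\int\varpi|\nabla v|^2\quad\text{whenever }v=0\text{ on }\mathbb B_{R_0}.\tag{11}$$
Normalize $u$ to have mean zero on $\mathbb B_{2R_0}$. Its $H^1$ norm on that ball is then at most $C\|G\|_s$.

For $t>2R_0$, let $\vartheta=(1-\chi(\xi/R_0))\min(|\xi|,t)^\tau$, and put
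$$I_1^2=\int\varpi|\nabla(\vartheta u)|^2,\qquad I_2^2=\int\varpi|\nabla\vartheta|^2|u|^2 .$$
By (11), $I_2^2\le(\tau/\gamma)^2I_1^2+C\|G\|_s^2$. Also by (11), $\vartheta^2\bar u$ can be cut off at infinity and used as a test function. This gives
$$I_1^2-I_2^2=\operatorname{Re}\int\hat G\cdot\nabla(\vartheta^2\bar u)\le C\|G\|_{s+\tau}(I_1+I_2).$$
Hence $I_1+I_2\le C\|G\|_{s+\tau}$, uniformly in $t$. Letting $t\to\infty$ bounds $\int(1+|\xi|^2)^\tau\varpi|\nabla u|^2=\|\Pi G\|_{s+\tau}^2$. This proves (10).

*Step 2: the residual is small in a weak norm.* Put
$$E=L^{-1}(I-T)m,\qquad g=x\cdot E,\qquad N_j=\|x^{\otimes j}\otimes E\|_{s-\tau+j}\quad(0\le j\le\tau).$$
Since $LE$ is supported in $\mathbb X$, every polynomial multiple of $E$ lies in $H^s$. Moreover $\Pi E=E$ and $\|E\|_s\le\|m\|$. By (2) and (4), $|g(x_i)|\le h^{\nu+1}\|m\|$. We claim that, for each $\epsilon>0$ and all small $h$,
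$$N_0\le\epsilon N_\tau+C_\epsilon h^\tau\|m\|.\tag{12}$$

If not, there is a sequence of samples and measures with
$$h\to0,\qquad N_0=1,\qquad N_\tau\le1/\epsilon,\qquad h^\tau\|m\|\to0.$$
We construct another field $E'\in H^s$ with $x\cdot E'=g$. Fix $r_0\le1$ with $\mathbb B_{4r_0}\subset\mathbb X$, and let $r_j=2^{-j}r_0$. For a large fixed $R$, choose $l$ with $Rh\le r_l<2Rh$. We use the partition
$$1=\chi(x/r_l)+\sum_{j=0}^{l-1}\psi(x/r_j)+\big(1-\chi(x/r_0)\big).$$

For $r=r_j$ with $j\le l$, put $g_r(y)=r^{\tau-\nu-1}g(ry)$. By (4), every point of $\mathbb B_3$ lies within $2K(h/r)^{1/2}$ of a rescaled site $x_i/r$. At these sites,
$$|g_r|\le(h/r)^{\nu+1-\tau}\,h^\tau\|m\|.$$
Take $R$ so large that each polynomial of degree at most $2\tau$ is bounded on $\mathbb B_4$ by a fixed multiple of its maximum over the rescaled sites in $\mathbb B_4$. This is possible by the mean value theorem and the equivalence of norms on polynomials.

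*The inner ball.* Let $r=r_l$. By (6), $g_r=y\cdot(p+F)$, where $p$ is a vector polynomial of degree at most $k$ and $\|F\|_{H^s(\mathbb B_4)}\le Cr^\tau\|m\|\to0$. The polynomial $y\cdot p$ tends to zero at the sites, hence in every norm. It can therefore be written as $y\cdot p'$ with $p'\to0$. Set
$$E_{\rm in}(x)=r^{\nu-\tau}\,[\chi(p'+F)](x/r).$$
Then $x\cdot E_{\rm in}=\chi(x/r)g$, and $\|E_{\rm in}\|_{s-\tau}\to0$ by (6). Here $s-\tau>0$ because $d\ge2$.

*The annuli.* Let $r=r_j$ with $j<l$, and put $W=x^{\otimes\tau}\otimes E$. Then
$$|y|^{2\tau}g_r(y)=y^{\otimes(\tau+1)}\cdot r^{-\nu}W(ry).$$
By (6), this is a polynomial of degree at most $2\tau$ plus a function bounded in $H^s(\mathbb B_4)$. The values at the sites bound the polynomial as well. So $|y|^{2\tau}g_r$ is bounded in $H^s(\mathbb B_4)$, and is uniformly Lipschitz. It is therefore $O((h/r)^{c_1})$ on $\mathbb B_3$, where $c_1=\min\{\frac12,\nu+1-\tau\}>0$.

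Interpolation between $L^2$ and $H^s$ now gives $\|\psi\,y\,g_r/|y|^2\|_{s-\tau}\le C(h/r)^{c_2}$, with $c_2=c_1\tau/s$. By (6), the fields $E_j=\psi(x/r_j)\,x\,g/|x|^2$ satisfy
$$\sum_{j<l}\|E_j\|_{s-\tau}\le CR^{-c_2},$$
with $C$ independent of $R$.

*The exterior.* The field $E_{\rm out}=(1-\chi(x/r_0))\,x\,g/|x|^2$ equals $W$ multiplied by a fixed smooth matrix function that decays at infinity, together with its derivatives. Along a subsequence, it converges to some $E_\infty\in H^s$, weakly in $H^s$ and strongly in $H^{s-\tau}$. It is uniformly Lipschitz and tends to zero at the sites, and the fill distance tends to zero. Hence $E_\infty=0$ on $\mathbb X$.

Let $E'$ be the sum of these fields, so that $E=\Pi E'$. By (10),
$$\limsup\|E-\Pi E_\infty\|_{s-\tau}\le CR^{-c_2}.$$
As $R$ is arbitrary, $E\to\Pi E_\infty$ in $H^{s-\tau}$. Thus $L\Pi E_\infty\in H^{-s}$ is supported in $\mathbb X$.

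By convexity, $E_\infty(\theta\,\cdot)$ vanishes near $\mathbb X$ for $\theta<1$, and it tends to $E_\infty$ in $H^s$ as $\theta\uparrow1$. So the pairing of $L\Pi E_\infty$ with $E_\infty$ is zero. This pairing equals $\|\Pi E_\infty\|_s^2$. Therefore $N_0\to0$, a contradiction, and (12) holds.

*Step 3: commuting the weight with $T$.* The normal equations characterize $Tm=\sum_ic_im_{x_i}$ by
$$\lambda c_i=\langle m-Tm,m_{x_i}\rangle=g(x_i).$$
Let $\phi$ be a component of $(Qx)^{\otimes\tau}$. The coefficients $\phi(x_i)c_i$ satisfy the normal equations for the input $\phi Tm+L(\phi E)$. Hence
$$\phi\,Tm=T\big(\phi m+[L,\phi]E\big).$$
Put $D=\sum_{j<\tau}N_j$. Leibniz's rule in the Fourier variable gives $\|[L,\phi]E\|_{-s}\le CD$. Using also $L(\phi E)=\phi(m-Tm)+[L,\phi]E$, we obtain
$$\|Tm\|_Q\le\|m\|_Q+CD,\qquad N_\tau\le C(\|m\|_Q+D).\tag{13}$$

One integration by parts in $\xi$ gives $N_j^2\le CN_{j-1}(N_j+N_{j+1})$ for $0<j<\tau$. By Young's inequality and induction, $D\le\epsilon N_\tau+C_\epsilon N_0$ for every $\epsilon>0$. Combining this with (12), we get $D\le\epsilon N_\tau+C_\epsilon h^\tau\|m\|$ for every $\epsilon>0$ and all small $h$. Insert this into the second inequality of (13), absorb $N_\tau$, and then use the first. ∎

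### A.7 Proof of Proposition 4.2

The measure $(Qx)^{\otimes\tau}\otimes Ym$ equals $S_*\big(\Gamma\,[(Qx)^{\otimes\tau}\otimes m]\big)$, where $\Gamma=w\,(Q\Sigma Q^{-1})^{\otimes\tau}\otimes\Sigma$. So $\|Ym\|_Q\le C\|m\|_Q$. Fix $\beta_1\in(\beta_Q,\beta)$. By (9), $\|Ym\|_Q\le\beta_1\|m\|_Q$ on a subspace $\mathcal W$ of finite codimension that does not depend on the sample.

Choose $\epsilon$ with $(1+\epsilon)((1+\epsilon)\beta_1+\epsilon)\le\beta$. Then choose $R_1$ with $C_\epsilon bR_1^{-\tau}\le\epsilon$. Lemma 4.1 gives the bound $M$, and also
$$\|Bm\|_Q\le\big((1+\epsilon)\beta_1+\epsilon\big)\|m\|_*,\qquad m\in\mathcal W.$$

Next, let $m'$ be balanced and supported in $\mathbb X\setminus\mathbb B_r$. For $F\in H^s$,
$$\int F\cdot\mathrm dm'=\sum_{j\ge0}\int\psi\Big(\frac{x}{2^jr}\Big)\frac{x^{\otimes\tau}\otimes\tilde F}{|x|^{2\tau}}\cdot\mathrm d(x^{\otimes\tau}\otimes m').$$
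Only terms with $2^jr\le2\operatorname{diam}\mathbb X$ occur. By (6), the $j$th test function has $H^s$ norm at most $C(2^jr)^{-\tau}\|F\|_s$. Hence $\|m'\|\le Cr^{-\tau}\|m'\|_Q$.

Restrict $\mathcal W$ further by requiring that $Bm$ be balanced and have no mass in $\mathbb B_{Rh}$. This imposes a fixed number of linear conditions, plus at most one for each site in that ball. For such $m$,
$$(R_1h)^\tau\|Bm\|\le C(R_1/R)^\tau\|Bm\|_Q\le\epsilon\|Bm\|_Q$$
once $R$ is large. Thus $\|Bm\|_*\le\beta\|m\|_*$. ∎

### A.8 Proof of Lemma 4.3

Let $Y_Um=am$ with $\|m\|_\circ=1$. Put $q=Y_0m-am$ and $L_0=(-\Delta)^s$. Below, $O(\epsilon)$ denotes a bound whose constant is independent of $\epsilon$.

*A field vanishing on the pattern.* The space $L_0C_c^\infty$ is dense for the $\circ$-norm. A dense subspace meets a closed subspace of finite codimension densely. So there is $G\in C_c^\infty$ with $\|q-L_0G\|_\circ\le\epsilon$ and $L_0G\perp\mathcal V_U$.

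The orthogonality says that $\mathcal V_U$ annihilates $G$. By linear algebra, there is a vector polynomial $p$ of degree at most $k$ with $y\cdot G(y)=y\cdot p(y)$ on $U$. Since $\|L_0(\chi(\cdot/t)p)\|_\circ=O(t^{k-\nu})$, we may subtract $\chi(\cdot/t)p$ with $t$ large. We then have
$$y\cdot G(y)=0\quad(y\in U),\qquad\|q-L_0G\|_\circ\le2\epsilon .$$

*Cancelling higher moments.* Fix a set $U'\not\ni0$ that is unisolvent for the polynomials of degree at most $k+\tau+1$ vanishing at $0$. Put $n_0=|U|+|U'|$. For large $t$, there is a unique combination $m'$ of $\{m_y:y\in tU'\}$ with the same moments as $m$ up to degree $k+\tau$.

As $m$ is balanced, so is $m'$, and its coefficients are $O(t^{-k-2})$. By (7), $\|m'\|_\circ=O(t^{\nu-k-1})\to0$. Take $t$ so large that this norm is at most $\epsilon$ and $tU'$ misses $U\cup\operatorname{supp}G$. Replace $m$ by $m-m'$.

Write $G^h=h^\nu G(\cdot/h)$. The dilation $(m,G)\mapsto(m^h,G^h)$ preserves all these properties. So we may assume that the $n_0$ sites and $\operatorname{supp}G$ lie in $\mathbb B_1$.

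*Moving the sites.* When the sites move slightly, adjust the coefficients on the unisolvent set to keep the moments zero. Adjust $G$ by small multiples of fixed bump functions to keep $y_i\cdot G(y_i)=0$. Both adjustments are continuous. Hence, on a compact neighborhood $\mathbb U_\epsilon$ of the configuration,
$$\|m\|_\circ=1+O(\epsilon),\qquad\|Y_0m-am-L_0G\|_\circ=O(\epsilon).$$

*Passing to scale $h$.* We have $x_i\cdot G^h(x_i)=0$ at every sample point, so $TLG^h=0$. With $q=Y_0m-am$ for the new $m$,
$$Bm^h-am^h=T\big(Ym^h-(Y_0m)^h\big)+T(q^h-LG^h)-a(I-T)m^h .$$
The first term tends to zero by (8). The third is at most $C_\epsilon\sqrt\lambda\,h^{-\nu-1}$ by (2). For the second,
$$\|q^h-LG^h\|^2=\int\big|(h^2+|\xi|^2)^{-s/2}\hat q-(h^2+|\xi|^2)^{s/2}\hat G\big|^2\to\|q-L_0G\|_\circ^2 .$$
Also $\|m^h\|\to\|m\|_\circ$. These limits are uniform on the compact set $\mathbb U_\epsilon$. So $\|Bm^h-am^h\|=O(\epsilon)$ for small $\delta$.

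Finally, $y^{\otimes\tau}\otimes m$ is balanced. The pairing of $x^{\otimes\tau}\otimes m^h$ with $F\in H^s$ therefore equals
$$h^\tau\int\chi(y)\,h^{-\nu}\tilde F(hy)\cdot\mathrm d(y^{\otimes\tau}\otimes m).$$
By (6), this is at most $Ch^\tau\|m\|_\circ\|F\|_s$, with $C$ independent of $\epsilon$. Normalizing $m^h$ and renaming $\epsilon$ proves the lemma. ∎

### A.9 Proof of Theorem 4.4

Choose $Q$ with $\|Q\Lambda Q^{-1}\|$ so close to $r(\Lambda)$ that $b_0\|Q\Lambda Q^{-1}\|^\tau<\mathfrak a$. The left side is the limit of $\beta_Q$ as $\alpha\to\infty$. For linear $f$, it equals $\beta_Q$ for every $\alpha\ge0$. Fix $\alpha_0$ accordingly. Increasing $\beta$ if necessary, choose $\beta'$ and a pattern eigenvalue $a$ with
$$\beta_Q<\beta<\beta'<|a|.$$
Let $n_0$ be given by Lemma 4.3, and let $h=n^{-1/d}$.

*The background sample.* Consider $n-n_0$ independent uniform points. The probability that none lies in $\mathbb B_h$ tends to $p_0=\exp(-|\mathbb B_1|/|\mathbb X|)$.

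For each $r=2^jh\le2\operatorname{diam}\mathbb X$ with $j\ge0$, cover $\mathbb X\cap\mathbb B_r$ by at most $C2^{jd/2}$ balls of radius $\frac K4\sqrt{hr}$ centered in $\mathbb X$. If all these balls are occupied, then the first condition in (4) holds. By convexity, for large $n$ each ball has probability at least $cK^d2^{jd/2}/n$. So the failure probability is at most
$$C\sum_{j\ge0}2^{jd/2}\exp(-c'K^d2^{jd/2}).$$
Fix $K$ so that this is at most $p_0/4$. Proposition 4.2 now fixes $R_1,R,M,N_0$.

By Markov's inequality, there is $N_1$ such that more than $N_1$ points lie in $\mathbb B_{Rh}$ with probability at most $p_0/4$. For large $n$, the following thus hold together with probability at least $p_0/4$: the background misses $\mathbb B_h$, satisfies (4), and has at most $N_1$ points in $\mathbb B_{Rh}$.

*The event.* Let $\mathcal E_\epsilon$ be the event that some $n_0$ of the $n$ points, in order of their indices, form an element of $h\mathbb U_\epsilon$, and that the others form such a background. Different index sets give disjoint events, so
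$$\mathbb P(\mathcal E_\epsilon)\ge\binom n{n_0}\frac{|\mathbb U_\epsilon|}{(n|\mathbb X|)^{n_0}}\,\frac{p_0}4\;\longrightarrow\;\frac{p_0\,|\mathbb U_\epsilon|}{4\,n_0!\,|\mathbb X|^{n_0}}>0 .$$

*Instability on the event.* Suppose that $\mathcal E_\epsilon$ occurs, $n$ is large, and $r(B)\le\beta$. Lemma 3.3 applies in the norm $\|\cdot\|_*$, with codimension at most $N_0+N_1+n_0$. For the vector $m$ of Lemma 4.3, it gives
$$\|B^jm\|\le(R_1h)^{-\tau}\|B^jm\|_*\le C_2\beta'^j,$$
where $C_2$ is independent of $\epsilon$, $n$ and $j$. On the other hand, telescoping gives
$$\|B^jm\|\ge|a|^j-j(b+|a|)^{j-1}\epsilon .$$
Choose $j$ with $|a|^j>2C_2\beta'^j$. Then choose $\epsilon$ so that the last term is at most $|a|^j/2$. The two bounds contradict each other. For this $\epsilon$ and all large $n$, we thus have $r(\mathsf A)>\beta$ on $\mathcal E_\epsilon$.

Finally, (5) and Proposition 3.2 give $b_0r(\Lambda)^\tau\le\frac25\|\Lambda\|^{\nu+1}<\mathfrak a$. ∎

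### A.10 Proof of Proposition 4.5

Let $V(x)=\int_0^{\Delta t}|S^tx|^2\,\mathrm dt$, so that $w=\mathrm e^{-\alpha V}$. The quadratic parts of $V$ and $V\circ S$ have matrices $\mathcal L(I)$ and $\mathcal L(\Lambda^\top\Lambda)$, where
$$\mathcal L(P)=\int_0^{\Delta t}\mathrm e^{tJ^\top}P\,\mathrm e^{tJ}\,\mathrm dt.$$
The eigenvalues of $\mathcal L$ have the form $(\mathrm e^{z\Delta t}-1)/z$ with $\operatorname{Re}z<0$, so $\mathcal L$ is invertible. Also $\Lambda^\top\Lambda$ is not scalar, because $r(\Lambda)<1<\|\Lambda\|$.

Hence every nontrivial combination of $V$ and $V\circ S$ is analytic and nonconstant on $\operatorname{int}\mathbb X$, and has null level sets. By independence, the $2n$ numbers $V(x_i)$, $V(Sx_i)$ are almost surely linearly independent over $\mathbb Q$. Fix such a sample, with distinct nonzero points.

The function $\hat\zeta_j-\hat\zeta_{j+1}=(TZ)^j\eta$ has coefficient vector $\mathsf A^{j-1}\mathsf c$ in the independent features, where
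$$\mathsf c=(\mathsf K+\lambda\mathsf I)^{-1}\mathsf W\,[1-w(Sx_i)]_i .$$
Regard the numbers $w(x_i)$ and $w(Sx_i)$ as $2n$ free variables. Let $l$ be the largest degree of the minimal polynomial of $\mathsf A$ as they vary. It is attained on an open set, hence at some invertible $\mathsf W$. There, $\mathsf c$ can be any vector, including one whose annihilating polynomial is the minimal polynomial. So some $l\times l$ minor of $[\mathsf c,\mathsf A\mathsf c,\dots,\mathsf A^{l-1}\mathsf c]$ is a nonzero polynomial in the $2n$ variables.

Substituting $w=\mathrm e^{-\alpha V}$ turns this minor into a nonzero exponential sum in $\alpha$ with distinct real exponents. It has finitely many real zeros. For all other $\alpha$, the annihilating polynomial of $\mathsf c$ is the minimal polynomial of $\mathsf A$, so $\limsup_j|\mathsf A^j\mathsf c|^{1/j}=r(\mathsf A)$. Equivalence of norms in finite dimension and Fubini's theorem finish the proof. ∎

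## References

[1] Y. Meng, R. Zhou and J. Liu, Learning regions of attraction in unknown dynamical systems via Zubov–Koopman lifting: Regularities and convergence, *IEEE Trans. Automat. Control*, 2025.

[2] W. Tang, Data-driven domain of attraction estimation via convergent Koopman–Zubov approximation, arXiv:2608.01018, version of November 22, 2026.

[3] W. Tang and X. Ye, Koopman operator for stability analysis: Theory with a linear–radial product reproducing kernel, arXiv:2511.06063.

[4] W. Tang and X. Ye, Koopman-based estimation of Lyapunov functions: Theory on a reproducing kernel Hilbert space, arXiv:2603.01403.

[5] W. Tang, Koopman operator, Koopman spectrum, and their learning on reproducing kernel Banach spaces, arXiv:2612.23590.

[6] F. Köhne, F. M. Philipp, M. Schaller, A. Schiela and K. Worthmann, $L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition, *SIAM J. Appl. Dyn. Syst.* 24, 2025.

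[7] N. Boullé, M. J. Colbrook and G. Conradie, Convergent methods for Koopman operators on reproducing kernel Hilbert spaces, arXiv:2506.15782.

[8] R. B. Platte and T. A. Driscoll, Eigenvalue stability of radial basis function discretizations for time-dependent problems, *Comput. Math. Appl.* 51, 2006, 1251–1268.

[9] M. Blank and G. Keller, Random perturbations of chaotic dynamical systems: Stability of the spectrum, *Nonlinearity* 11, 1998.

[10] J. N. Tsitsiklis and B. Van Roy, Feature-based methods for large scale dynamic programming, *Machine Learning* 22, 1996.

[11] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2004.

[12] J. A. Nitsche and A. H. Schatz, Interior estimates for Ritz–Galerkin methods, *Math. Comp.* 28, 1974.

[13] G. Keller and C. Liverani, Stability of the spectrum for transfer operators, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* 28, 1999.

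[14] M. E. Taylor, *Pseudodifferential Operators*, Princeton University Press, 1981.

[15] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.
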